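\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\DeclareMathOperator*{\argmin}{\arg\min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cS}{\mathcal{S}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Front Steepest Descent Recovers Whole Components\\ of Nonconvex Pareto Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Front descent algorithms are meant to span the Pareto front, but on nonconvex problems their theory only gives stationarity of the computed points. We study which parts of the global Pareto set are actually found by a variant of Improved Front Steepest Descent. For generic smooth problems with $m$ objectives and $n\ge 2m-3$ variables, we prove an all-or-nothing law: once the list comes close enough to one nondegenerate point of a connected component of the Pareto set, it covers the whole component within distance $O(k^{-1/3})$ after $k$ iterations. The exponent does not depend on $n$, on $m$ or on the singularities of the component. If the Pareto set is connected and one objective is strongly convex, the entire set is thus recovered from every start. For arbitrary real analytic problems, in any dimension, we prove that runs started in a bounded region have finitely many possible limit fronts, that the limit is approached at a polynomial rate, and that finitely many starting points suffice to obtain the exact global front.
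\end{abstract}

\noindent\textbf{MSC:} 90C29, 90C26, 90C30

\section{Introduction}
We consider the unconstrained multi-objective problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\;F(x)=(f_1(x),\ldots,f_m(x))^T,\qquad m\ge2,
\end{equation}
where each $f_j$ has a locally Lipschitz gradient and bounded sublevel sets. Convexity is not assumed.

\emph{Front descent methods} extend multi-objective steepest descent \cite{FS} to lists of mutually nondominated points. Lapucci and Mansueto \cite{LM} observed that the method of \cite{CLLS} leaves large holes in the front. Their \emph{Improved Front Steepest Descent} (\texttt{IFSD}) is designed to span the whole front from any starting set. This property is supported by experiments, mostly on nonconvex problems, whereas the theory in \cite{LM} establishes stationarity of limit points. Later work gives stationarity of the list as a whole \cite{LMP} and worst-case bounds for reaching approximate stationarity \cite{CDLL,LMP}; see also \cite{CDGR}. None of these conclusions excludes holes, since a list made of one stationary point satisfies them all.

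Coverage results are available for other kinds of methods. Subdivision \cite{DSH} works on boxes covering the decision space. Continuation \cite{Hil} follows a manifold of stationary points by means of second derivatives, and may travel through dominated points; see also \cite{MKLK}. Error bounds for Newton-based path following are known under strong convexity \cite{BDK} and, for two objectives, when every weighted sum has a unique, nondegenerate minimizer \cite{LAC}. Front descent uses only gradients and discards every dominated point. Moreover, on nonconvex problems degenerate Pareto optima cannot in general be removed by perturbing the data. To our knowledge, no coverage theorem for front descent is available in this setting.

We prove three results for a variant of \texttt{IFSD} that tries steps of several lengths.
\begin{itemize}
\item The region dominated by the list converges. A set of critical values of $F$ cuts the objectives space into \emph{chambers}, and each chamber ends up dominated entirely or not at all (Theorem \ref{th:chambers}).
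\item For analytic $F$, there are finitely many possible limits, convergence has a polynomial rate, and finitely many starting points yield the exact global front (Theorem \ref{th:analytic}). This is a counterpart for fronts of the \L ojasiewicz convergence theory of scalar descent methods \cite{AMA}.
\item Our main result is that, for generic smooth $F$ with $n\ge2m-3$, each connected component of the \emph{global} Pareto set is either missed at all its nondegenerate points or covered entirely, at rate $O(k^{-1/3})$ in the decision space (Theorem \ref{th:main}). Corollary \ref{cor:global} gives two situations in which no component is missed.
\end{itemize}
The last result rests on a geometric fact. It is known that local Pareto optima generically form a stratified set; see \cite{LP}, which builds on work of Smale and Wan. We show that the degenerate points never disconnect a component of the global Pareto set, and that each of them can be approached along a path on which nondegeneracy decays only linearly.

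Section \ref{sec:ifsd} recalls \texttt{IFSD}. Section \ref{sec:alg} presents the variant and the first two theorems. Generic problems are treated in Section \ref{sec:generic}. Section \ref{sec:ex} contains two examples, and Section \ref{sec:end} lists what remains open.

\section{The Improved Front Steepest Descent algorithm}\label{sec:ifsd}
Inequalities between vectors are componentwise. We write $J$ for the Jacobian of $F$, $\Delta$ for the unit simplex of $\R^m$, and $F_I$, $J_I$ for the rows indexed by $I$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A point $x$ \emph{weakly dominates} $x'$ if $F(x)\le F(x')$, and \emph{dominates} it if also $F(x)\neq F(x')$. We call \emph{Pareto set} the set of weakly Pareto optimal points,
$$P=\{x\mid \nexists\,x'\text{ s.t. }F(x')<F(x)\}.$$
It is compact. For the generic problems of Section \ref{sec:generic} it is the closure of the set of Pareto optimal points. Every $x\in P$ is \emph{stationary}: $J(x)^T\lambda=0$ for some \emph{multiplier} $\lambda\in\Delta$.

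For $\emptyset\ne I\subseteq\{1,\ldots,m\}$, the steepest partial descent direction is
$$v^I(x)=\argmin_{d\in\R^n}\;\max_{j\in I}\nabla f_j(x)^Td+\tfrac12\|d\|^2,$$
and $v(x)$ corresponds to $I=\{1,\ldots,m\}$. By duality \cite{FS}, $-v^I(x)$ is the element of least norm in the convex hull of $\{\nabla f_j(x)\}_{j\in I}$, so $\nabla f_j(x)^Tv^I(x)\le-\|v^I(x)\|^2$ for $j\in I$. Hence, given $\alpha_0>0$ and a closed ball, there are $G,L\ge1$ such that, for $x$ in the ball, $v=v^I(x)$ and $0\le\alpha\le\min\{\alpha_0,1/L\}$, we have $\|v\|\le G$ and
\begin{equation}\label{eq:descent}
f_j(x+\alpha v)\le f_j(x)-\tfrac{\alpha}{2}\|v\|^2\quad(j\in I),\qquad
f_j(x+\alpha v)\le f_j(x)+G\alpha\|v\|\quad(j\notin I).
\end{equation}

An iteration of \texttt{IFSD} visits the points of the list $X^k$ in an unspecified order. From each point $x$ still in the list, an Armijo step along $v(x)$ gives a point $z$, which is inserted. Then, for each $I$ with $v^I(z)\ne0$ and as long as $z$ remains in the list, the steps $\alpha_0,\alpha_0\delta,\alpha_0\delta^2,\ldots$ are tried along $v^I(z)$. The first trial point that is not weakly dominated by the list is inserted. Dominated points are deleted after each insertion. It is proved in \cite{LM} that limit points of linked sequences, in which each point is generated from the previous one, are stationary.

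\subsection{Stationarity does not imply coverage}\label{sec:nocover}
Take the JOS problem used in \cite{LM}, with $n=5$, $f_1=\|x\|^2/5$, $f_2=\|x-2\cdot\one\|^2/5$ and $\alpha_0=1$. Start from a single point $\one+w$ with $0\ne w\perp\one$. At every point of this form $v=-2w/5$, so a step along $v$ gives a dominating point of the same form. If the subset $\{1,2\}$ is always handled first, then $z$ is deleted before any other subset is tried. The list remains a singleton forever. Some condition on exploration is therefore needed.

\section{Multi-scale Front Steepest Descent}\label{sec:alg}
Algorithm \ref{alg} uses the directions and stepsizes of \texttt{IFSD}, with three changes:
\begin{itemize}
\item no point is skipped, and all stepsizes down to a slowly decreasing threshold are tried;
\item a finite set $Z^k$ of further points, possibly empty, may be supplied by any other procedure;
\item the list may be thinned, with tolerance $\eta_k=\eta(k+1)^{-4/3}$.
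\end{itemize}
The choice $\eta=0$ gives the usual dominance filter. For $\eta>0$ one can use \emph{grid thinning}, in the spirit of \cite{LTDZ}: remove the dominated points, divide the space of the first $m-1$ objectives into cubes of side $\eta_k$, and keep in each cube one point with least $f_m$.

\begin{algorithm}[h]
\caption{\texttt{MultiscaleFrontSteepestDescent}}\label{alg}
Input: $F$, a finite set $X^0\neq\emptyset$ of mutually nondominated points, $\alpha_0>0$, $\delta\in(0,1)$, $\eta\ge0$.\\
\For{$k=0,1,\ldots$}{
$A_k=\{\alpha_0\delta^h\mid h=0,1,\ldots,\ \delta^h\ge(k+1)^{-2}\}$, \quad $Y^k=Z^k$\\
\ForAll{$x\in X^k$}{
let $z$ be the result of the Armijo step from $x$ along $v(x)$, with $z=x$ if $v(x)=0$\label{step:z}\\
$Y^k=Y^k\cup\{z\}\cup\{z+\alpha v^I(z)\mid \emptyset\ne I\subseteq\{1,\ldots,m\},\ \alpha\in A_k\}$
}
choose a mutually nondominated set $X^{k+1}\subseteq Y^k$ such that every $x'\in Y^k$ satisfies $F(x)\le F(x')+\eta_k\one$ for some $x\in X^{k+1}$\label{step:filter}
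}
\end{algorithm}

\subsection{Convergence analysis}
We monitor the list through all the scalarizations of Pascoletti and Serafini \cite{PS} with direction $\one$. For $y\in\R^m$, let
$$\Phi_y(x)=\max_j\,(f_j(x)-y_j),\qquad \varphi_k(y)=\min_{x\in X^k}\Phi_y(x),\qquad\varphi_*(y)=\min_{x\in\R^n}\Phi_y(x).$$
These functions are $1$-Lipschitz in $y$ for the maximum norm, and they decrease by $t$ when $y$ is replaced by $y+t\one$. The dominated regions are
$$D^k=F(X^k)+\R^m_+=\{\varphi_k\le0\},\qquad D^*=F(\R^n)+\R^m_+=\{\varphi_*\le0\}.$$
The uniform distance between two such functions equals the Hausdorff distance, in the maximum norm, between their regions.

Step \ref{step:z} gives $F(z)\le F(x)$. Hence, by step \ref{step:filter},
\begin{equation}\label{eq:mono}
\varphi_{k+1}(y)\le\min_{x\in Y^k}\Phi_y(x)+\eta_k\le\varphi_k(y)+\eta_k .
\end{equation}
Put $\bar\eta_k=\sum_{i\ge k}\eta_i=O(k^{-1/3})$. The sequence $\varphi_k+\bar\eta_k$ is nonincreasing and bounded below by $\varphi_*$. Thus $\varphi_k$ converges, uniformly on compact sets, to a function $\varphi_\infty$ with
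\begin{equation}\label{eq:limit}
\varphi_*\le\varphi_\infty\le\varphi_k+\bar\eta_k .
\end{equation}
The \emph{limit region} $D^\infty=\{\varphi_\infty\le0\}$ is the closure of $\{\varphi_\infty<0\}$. Its boundary $\{\varphi_\infty=0\}$ is the \emph{limit front}.

We say that a run has \emph{level} $M$ if $\varphi_0(0)+\bar\eta_0\le M$. Each of its lists then contains a point with $F\le M\one$. By mutual nondominance, all the lists and all the points $z$ lie in the bounded set $\{\min_jf_j\le M\}$. We fix a closed ball $K$ containing this set and depending only on $F$ and $M$, and take $G,L$ for this ball.

A \emph{limit point} of the run is a subsequential limit of points $x_k\in X^k$. Since $\varphi_k(F(x_k))=0$, every limit point $x$ has $\varphi_\infty(F(x))=0$. In particular, if $D^\infty=D^*$, all limit points lie in $P$. In that case every Pareto optimal value $y$ is also a limit of values of list points, because the minimizers of $\Phi_y$ on $X^k$ can only accumulate at points with $F\le y$.

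\begin{definition}
For $y\in\R^m$, let
$$\sigma(y)=\min_{x\in K,\ \lambda\in\Delta}\max\big\{\Phi_y(x),\ \|J(x)^T\lambda\|,\ \lambda^T(y-F(x))\big\}\ge0,$$
and let $\Sigma=\{\sigma=0\}$. The connected components of $\R^m\setminus\Sigma$ are the \emph{chambers}.
\end{definition}
The function $\sigma$ is continuous, so $\Sigma$ is closed. We have $y\in\Sigma$ if and only if there is a \emph{witness} $(x,\lambda)\in K\times\Delta$ with
$$F(x)\le y,\qquad J(x)^T\lambda=0,\qquad f_j(x)=y_j\ \text{ whenever }\lambda_j>0 .$$
Outside $\Sigma$ the front keeps moving. The proof uses nearly active indices, as in classical minimax descent \cite{DM}.

\begin{lemma}\label{lem:speed}
Let $0<s<\sigma(y)$, $\varphi_k(y)\le s$, and $\alpha\in A_k$ with $\alpha\le\min\{1/L,\,s/(2G^2)\}$. Then
$$\varphi_{k+1}(y)\le\max\{\varphi_k(y)-\alpha s^2/2,\ -s/2\}+\eta_k .$$
\end{lemma}
\begin{proof}
Let $z$ be obtained at step \ref{step:z} from a minimizer of $\Phi_y$ on $X^k$, so that $\Phi_y(z)\le\varphi_k(y)\le s$. Let $I=\{j\mid f_j(z)\ge y_j-s\}$. If $I$ is empty, then $\Phi_y(z)<-s$ and \eqref{eq:mono} gives the claim. Otherwise $v^I(z)=-J(z)^T\lambda$ with $\lambda\in\Delta$ supported in $I$, and $\lambda^T(y-F(z))\le s$. Since $\sigma(y)>s$, we must have $\|v^I(z)\|>s$. By \eqref{eq:descent},
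$\Phi_y(z+\alpha v^I(z))\le\max\{\varphi_k(y)-\alpha s^2/2,\,-s+\alpha G^2\}$, and we conclude by \eqref{eq:mono}.
\end{proof}

\begin{theorem}\label{th:chambers}
The regions $D^k$ converge to $D^\infty$ in Hausdorff distance, and the limit front is contained in $\Sigma$. On each chamber, either $\varphi_\infty<0$ everywhere or $\varphi_\infty>0$ everywhere.
\end{theorem}
\begin{proof}
Given $y$, the minimizers of $\Phi_y$ on $X^k$ have a limit point $x$, and $\Phi_y(x)=\varphi_\infty(y)$. We have $F(x)\in D^\infty$ and $\varphi_k(y)\le\varphi_k(F(x))+\Phi_y(x)$. Together with \eqref{eq:limit}, this gives
\begin{equation}\label{eq:unif}
-\bar\eta_k\le\varphi_k(y)-\varphi_\infty(y)\le\max_{F(K)\cap D^\infty}\varphi_k\qquad\forall\,y\in\R^m .
\end{equation}
The right-hand side has nonpositive upper limit, so the convergence is uniform on $\R^m$.

Suppose that $\varphi_\infty(y)=0$ and $\sigma(y)>0$. Fix $s\in(0,\sigma(y))$ and a small stepsize $\alpha=\alpha_0\delta^h$. Lemma \ref{lem:speed} applies for all large $k$. In the limit it gives $0\le\max\{-\alpha s^2/2,-s/2\}$, which is false. Thus $\varphi_\infty$ has no zero outside $\Sigma$, and its sign is constant on each chamber.
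\end{proof}

\subsection{Analytic objectives}
We use the following facts on sets and maps definable in the o-minimal structure $\R_{\rm an}$, which contains all restrictions of analytic functions to closed balls \cite{vdDM}.
\begin{itemize}
\item A definable set has finitely many connected components.
\item Given a compact definable set and a definable subset, there is a definable homeomorphism from a finite simplicial complex onto the former such that the latter is a union of images of open simplices.
\item (\L ojasiewicz inequality.) If $g_1,g_2$ are continuous definable functions on a compact set and $g_1$ vanishes wherever $g_2$ does, then $|g_2|\ge c|g_1|^a$ for some $a\ge1$. In particular, continuous definable maps on compact sets are H\"older continuous.
\end{itemize}

\begin{theorem}\label{th:analytic}
Let $F$ be real analytic.
\begin{enumerate}
\item[(i)] For each $M$, only finitely many sets occur as the limit region of a run of level $M$.
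\item[(ii)] For every run, the Hausdorff distance between $D^k$ and $D^\infty$ is $O(k^{-\nu})$ for some $\nu>0$.
\item[(iii)] There are $\varepsilon>0$ and nonempty open sets $U_0,\ldots,U_N\subseteq\R^n$, depending only on $F$, with the following property. If $\bar\eta_0\le\varepsilon$ and each $U_i$ contains a point weakly dominated by a point of $X^0$, then $D^\infty=D^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The function $\sigma$ is definable, so there are finitely many chambers. If $y\in\Sigma$ has witness $(x,\lambda)$ and $I$ is the support of $\lambda$, then $y_I$ is a critical value of $F_I$. By Sard's theorem $\Sigma$ has measure zero, so it is nowhere dense. By Theorem \ref{th:chambers}, $D^\infty$ is then the closure of a union of chambers.

(ii) Let $B$ be a closed cube with $F(K)$ in its interior, and let $\pi$ be a triangulation of $B$ compatible with $\Sigma\cap B$. The images of the open $m$-simplices miss $\Sigma$ and have dense union in $B$. So each point of $F(K)\cap D^\infty$ equals $\pi(p)$, with $p$ in a closed $m$-simplex whose interior is mapped into $\{\varphi_\infty<0\}\setminus\Sigma$. Let $\hat p$ be the barycenter of this simplex, and let $y(t)=\pi((1-t)p+t\hat p)$. By the \L ojasiewicz inequality there are $a\ge1$ and $\theta\in(0,1]$ such that, uniformly in $p$,
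$$\sigma(y(t))\ge2ct^a,\qquad\|y(t)-y(t')\|\le C|t-t'|^\theta\qquad(t,t'\in[0,1]).$$
Let $\beta=\theta/(6a)$ and $t_k=(k_1/k)^\beta$. We claim that $\varphi_k(y(t_k))\le0$ for all $k\ge k_1$, provided $k_1$ is large enough, independently of $p$.

This holds for $k=k_1$, since $\varphi_\infty(\pi(\hat p))<0$ and there are finitely many barycenters. Assume it for some $k$. We apply Lemma \ref{lem:speed} with $s=ct_k^a\ge ck^{-\theta/6}$ and the largest stepsize $\alpha_0\delta^h\le\min\{1/L,s/(2G^2)\}$. This stepsize is at least a constant multiple of $s$, so it belongs to $A_k$. As $t_k-t_{k+1}\le1/k$, we obtain
$$\varphi_{k+1}(y(t_{k+1}))\le-ck^{-\theta/2}+\eta_k+Ck^{-\theta}\le0 .$$
The claim follows. It gives $\varphi_k(\pi(p))\le Ct_k^\theta$, and \eqref{eq:unif} yields (ii).

(iii) Fix $M>\varphi_*(0)$. Let $\Omega_1,\ldots,\Omega_N$ be the chambers for this level that meet $\{\varphi_*<0\}$, and choose $y^i\in\Omega_i$ with $\varphi_*(y^i)<0$. For small $\varepsilon$, the open sets $U_0=\{\Phi_0<M-\varepsilon\}$ and $U_i=\{\Phi_{y^i}<-\varepsilon\}$ are nonempty. A run as in the statement has level $M$, and $\varphi_\infty(y^i)<0$ by \eqref{eq:limit}. Hence $D^\infty$ contains every $\Omega_i$. It therefore contains $\{\varphi_*<0\}\setminus\Sigma$, which is dense in $D^*$.
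\end{proof}

For instance, let $\eta=0$ and let $X^0$ be the nondominated subset of an independent sample from a distribution with full support. By (iii), the probability that $D^\infty\ne D^*$ decays exponentially in the sample size.

\section{Generic problems}\label{sec:generic}
We now identify the pieces that are recovered together. In this section $F$ is of class $C^\infty$.

\begin{definition}
Let $\tau\in(0,1]$. A point $z$ is \emph{$\tau$-regular} if it has a multiplier $\lambda\ge\tau\one$ and
\begin{equation}\label{eq:growth}
\Phi_{F(z)}(x)\ge\tau\min\{\|x-z\|^2,1\}\qquad\forall\,x\in\R^n .
\end{equation}
It is \emph{regular} if it is $\tau$-regular for some $\tau$.
\end{definition}
Regular points are Pareto optimal; they are the nondegenerate points of the introduction. A point $\bar x\in P$ can fail to be regular because a multiplier component vanishes, because a Hessian degenerates, or because it has \emph{rivals}, i.e., points $x'\ne\bar x$ with $F(x')\le F(\bar x)$. Our assumption will be that one direction removes all three defects at first order.

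Suppose that $\bar x\in P$ and $\rank J(\bar x)=m-1$. The multiplier is unique, and we may renumber the objectives so that $\lambda_m>0$. Then $\nabla f_1,\ldots,\nabla f_{m-1}$ are independent at $\bar x$. Hence $u=(f_1,\ldots,f_{m-1})$, together with a vector $w$ of $n-m+1$ of the original coordinates, forms a chart around $\bar x$, which we call \emph{adapted}. In it, we write
$$F=(u,g(u,w)),\qquad\mu=-g_u,\qquad H=g_{ww},$$
where subscripts $u,w$ on $g$ denote partial derivatives. The set $\cS=\{\rank J<m\}$ contains $P$ and is locally given by $g_w=0$. On $\cS$, the kernel of $J^T$ is spanned by $(\mu,1)$. If $n=m-1$, all conditions involving $w$ are void.

\begin{definition}\label{def:trans}
Problem \eqref{eq:prob} is \emph{transversal} if the following holds at every $\bar x\in P$. The rank of $J(\bar x)$ is $m-1$, and $\bar x$ has finitely many rivals $x^1,\ldots,x^q$. In some adapted chart, the differential of $g_w$ at $\bar x$ is onto, so that $\cS$ is a manifold near $\bar x$. Finally, there is a vector $e$ tangent to $\cS$ at $\bar x$ such that, with a dot denoting the derivative along $e$:
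\begin{enumerate}
\item[(T1)] $\dot\mu_j>0$ whenever $\mu_j(\bar x)=0$;
\item[(T2)] $\dot H$ is positive definite on $\ker H(\bar x)$;
\item[(T3)] for each $i$ there is $d^i\in\R^n$ with $\nabla f_j(x^i)^Td^i>\nabla f_j(\bar x)^Te$ for all $j\in I_i=\{j\mid f_j(x^i)=f_j(\bar x)\}$.
\end{enumerate}
\end{definition}

\subsection{Almost every problem is transversal}
We use the parametric transversality theorem \cite{GG}: if a smooth map $\Psi(p,\cdot)$ depends smoothly on a finite-dimensional parameter $p$ and is a submersion in $p$, then it is transverse to a given submanifold for almost every $p$.

\begin{proposition}\label{prop:generic}
Let $n\ge2m-3$. For Lebesgue almost every polynomial map $p:\R^n\to\R^m$ of degree at most $3m+2$, the problem with objectives $F_p(x)=F(x)+\exp(-\|x\|^2)\,p(x)$ is transversal.
\end{proposition}
\begin{proof}
The perturbation is bounded, so sublevel sets remain bounded. By varying $p$ we can prescribe the $2$-jets of $F_p$ at any $m+1$ distinct points independently. Indeed, to change the jet at only one of them, multiply a quadratic polynomial by the cubes of $m$ affine functions, each vanishing at one of the other points but not at the chosen one.

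The $m\times n$ matrices of rank $m-l$ form a manifold of codimension $l(n-m+l)$, which exceeds $n$ for $l\ge2$. So, for almost every $p$, the Jacobian of $F_p$ has rank at least $m-1$ everywhere.

Now fix a numbering of the objectives, a choice of the coordinates $w$, a set $I_0\subseteq\{1,\ldots,m-1\}$, integers $0\le\ell\le n-m+1$ and $0\le q\le m$, and nonempty sets $I_1,\ldots,I_q\subseteq\{1,\ldots,m\}$. There are finitely many such choices. Consider the map
$$\Psi=\Big(g_w(x),\ \mu_{I_0}(x),\ H(x),\ \big(J_{I_i}(x^i)^T\lambda^i,\ F_{I_i}(x^i)-F_{I_i}(x)\big)_{i=1}^q\Big),$$
with all quantities computed for $F_p$. Here $x,x^1,\ldots,x^q$ are distinct, $(u,w)$ has invertible differential at $x$, and $\lambda^i\in\R^{I_i}$ satisfies $\one^T\lambda^i=1$.

Changing the first and second derivatives of the last objective at $x$ changes the first three blocks arbitrarily, and nothing else. Changing the $1$-jet at $x^i$ changes the $i$-th pair arbitrarily, and nothing else. So $\Psi$ is a submersion in $p$. Let $W$ be the manifold on which the block $H$ is a symmetric matrix with kernel of dimension $\ell$ and all other blocks vanish. For almost every $p$, $\Psi(p,\cdot)$ is transverse to $W$ for all the choices above. Fix such a $p$, satisfying also the rank condition.

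Let $\bar x\in P$. Each rival $x^i$ minimizes $\Phi_{F(\bar x)}$, with value $0$, so it has a multiplier $\lambda^i$ supported in the set $I_i$ of (T3). Take an adapted chart, $I_0=\{j\mid\mu_j(\bar x)=0\}$ and $\ell=\dim\ker H(\bar x)$. Then $\bar x$ and any $q\le m$ of its rivals give a point of $\Psi^{-1}(W)$. Comparing the dimension of the domain with the codimension of $W$, we get
$$n+\sum_{i=1}^q(n+|I_i|-1)\ \ge\ n-m+1+\sum_{i=1}^q(n+|I_i|),$$
that is, $q\le m-1$. So there are at most $m-1$ rivals, and we now take all of them.

The symmetric matrices of the same rank as $H$ have, as tangent space at $H$, the quadratic forms vanishing on $\ker H$. Transversality therefore says that the differential of $\Psi(p,\cdot)$ is onto, once its third block is restricted to $\ker H(\bar x)$. In particular the differential of $g_w$ is onto. Moreover, some tangent vector $(e,(d^i,\dot\lambda^i)_i)$ is mapped to $(0,\one,\mathrm{Id},(0,\one)_i)$. This $e$ is tangent to $\cS$ and satisfies (T1)--(T3).
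\end{proof}

The condition $n\ge2m-3$ always holds for two objectives. It also holds for all the test problems in \cite{LM}.

\subsection{Structure of the Pareto set}
The next lemma deforms a degenerate minimum by adding a positive definite term to it. This is in the spirit of the study of minimum functions of generic families \cite{Mat}. No classification of singularities is needed.

\begin{lemma}\label{lem:flow}
Let the problem be transversal and let $\bar x\in P$.
\begin{enumerate}
\item[(i)] There are an open neighborhood $U$ of $\bar x$, constants $T,c_0>0$ and a smooth local flow $\psi_t$ on $\cS$ such that $\psi_t(x)$ is $c_0t$-regular for all $x\in U\cap P$ and $t\in(0,T]$.
\item[(ii)] If $\bar x$ is regular, then all points of $\cS$ near $\bar x$ are $\tau$-regular, with a common $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $e$ to a smooth vector field on $\cS$ near $\bar x$. Let $\psi_t$ be its flow, and let a dot denote the derivative along it. We shrink $U$ and $T$ as needed, and write $z=\psi_t(x)$ with $x\in U\cap P$ and $t\in(0,T]$. Steps 1 and 2 are carried out in the adapted chart, which changes distances by a bounded factor.

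\emph{Step 1: growth on a cone.} For $\zeta\in\cS$ near $\bar x$ and small $\xi=(\xi_u,\xi_w)$, put $E(\zeta,\xi)=g(\zeta+\xi)-g(\zeta)$. Since $g_w=0$ on $\cS$,
\begin{equation}\label{eq:taylor}
E(\zeta,\xi)=-\mu(\zeta)^T\xi_u+\tfrac12\xi_w^TH(\zeta)\xi_w+O(\|\xi_u\|\|\xi\|+\|\xi\|^3).
\end{equation}
The derivative $\dot E$, taken with $\xi$ fixed, has the same expansion with $\dot\mu,\dot H$ in place of $\mu,H$. Both expansions are uniform in $\zeta$.

For $x\in U\cap P$, weak Pareto optimality gives $E(x,\xi)\ge0$ when $\xi_u<0$, and by continuity when $\xi_u\le0$. Hence $\mu(x)\ge0$ and $H(x)\succeq0$. By (T1), (T2) and Finsler's lemma, there is $b>0$ such that $\dot\mu+b\mu>0$ and $\dot H+bH\succ0$ at $\bar x$, and thus nearby. So there is $r>0$ such that, for $\zeta\in\cS$ near $\bar x$, $\xi_u\le0$ and $\|\xi\|\le r$,
$$\dot E+bE\ \ge\ c\|\xi_u\|+c\|\xi_w\|^2-C\|\xi_u\|\|\xi\|-C\|\xi\|^3\ \ge\ \tfrac c2\|\xi\|^2 .$$
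We integrate the derivatives of $\exp(bt)E(\psi_t(x),\xi)$ and $\exp(bt)\mu(\psi_t(x))$. Their initial values are nonnegative, so
\begin{equation}\label{eq:cone}
\mu(z)\ge ct\one,\qquad E(z,\xi)\ge ct\|\xi\|^2\quad\text{for }\xi_u\le0,\ \|\xi\|\le r .
\end{equation}
The first inequality gives the required multiplier. It remains to prove \eqref{eq:growth}.

\emph{Step 2: points near $\bar x$.} Let $0<\|\xi\|\le r$ and $\rho=\max\{\Phi_{F(z)}(z+\xi),0\}$. Then $\xi_u\le\rho\one$ and $E(z,\xi)\le\rho$. Let $\xi'$ be obtained from $\xi$ by setting the positive components of $\xi_u$ to zero. We have $\|\xi-\xi'\|\le\min\{C\rho,r\}$, and so $ct\|\xi'\|^2\le E(z,\xi')\le C\rho$. It follows that $\|\xi\|^2\le C\rho/t$. In particular $\rho>0$, and $\Phi_{F(z)}(z+\xi)\ge ct\|\xi\|^2$. For small $U$ and $T$, this covers all points within distance $r/2$ of $\bar x$.

\emph{Step 3: points near a rival.} Let $x'$ lie in a small fixed neighborhood of $x^i$. Since $x\in P$, some index $j$ has $f_j(x'-td^i)\ge f_j(x)$. By continuity $j\in I_i$, because $f_j(x^i)<f_j(\bar x)$ for the other indices. By (T3) and continuity of the derivatives,
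$$\Phi_{F(z)}(x')\ge f_j(x')-f_j(z)\ge\big[f_j(x')-f_j(x'-td^i)\big]-\big[f_j(\psi_t(x))-f_j(x)\big]\ge ct .$$

\emph{Step 4: all other points.} The function $\Phi_{F(\bar x)}$ is continuous, has bounded sublevel sets, and is positive except at $\bar x$ and its rivals. It is thus at least some $2c>0$ outside the neighborhoods of Steps 2 and 3. For small $U$ and $T$, we get $\Phi_{F(z)}\ge c$ there. This proves (i).

If $\bar x$ is regular, it has no rivals and $\mu(\bar x)>0$. Also $H(\bar x)\succ0$, by \eqref{eq:growth} applied with $\xi_u=0$. Then \eqref{eq:taylor} gives \eqref{eq:cone}, with $1$ in place of $t$, for every $z\in\cS$ near $\bar x$. Steps 2 and 4 give (ii).
\end{proof}

\begin{proposition}\label{prop:structure}
The Pareto set of a transversal problem has finitely many connected components. In each of them, the regular points form a dense, relatively open and connected subset.
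\end{proposition}
\begin{proof}
Let $P_{\rm reg}$ be the set of regular points. It is dense in $P$ by Lemma \ref{lem:flow}(i), and open in $\cS$ by Lemma \ref{lem:flow}(ii).

Let $\bar x\in P$. The point $\psi_T(\bar x)$ has a connected neighborhood $V$ in $\cS$ with $V\subseteq P_{\rm reg}$. Shrink $U$ so that $\psi_T(U\cap P)\subseteq V$. The set $V$ and the arcs $\{\psi_t(x)\mid0<t\le T\}$, for $x\in U\cap P$, then lie in one component $\Gamma$ of $P_{\rm reg}$. The closure of $\Gamma$ contains $U\cap P$. So $\Gamma$ contains every regular point of $U$, and no other component of $P_{\rm reg}$ meets $U$.

The closures of the components of $P_{\rm reg}$ are therefore connected, pairwise disjoint and open in $P$, and they cover $P$. They are the components of $P$, and they are finitely many by compactness.
\end{proof}

\subsection{Convergence analysis}
Near a regular point, one of the trial steps of Algorithm \ref{alg} reduces the error by a fixed factor.

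\begin{lemma}\label{lem:contract}
Let the problem be transversal. There is $\kappa\in(0,1/4]$, depending only on $F,\alpha_0,\delta$, with the following property. Let $z$ be $\tau$-regular, $y=F(z)$, and let $x$ satisfy $0<\rho=\Phi_y(x)\le\kappa\tau^3$. Let $I=\{j\mid f_j(x)-y_j>\rho/2\}$. Then there is an integer $h\ge0$ with $\delta^h\ge\kappa\rho$ and
$$\Phi_y\big(x+\alpha_0\delta^hv^I(x)\big)\le(1-\kappa\tau)\rho .$$
\end{lemma}
\begin{proof}
Let $\xi=x-z$. By \eqref{eq:growth},
\begin{equation}\label{eq:xi}
\|\xi\|^2\le\rho/\tau\le\kappa\tau^2 .
\end{equation}
Here we take $G,L$ for a fixed ball containing all points within distance $1$ of $P$. The constants $c,C$ below do not depend on $\kappa,\tau,z$ or $x$.

Let $\lambda^*$ be the multiplier of $z$, and write $v=v^I(x)=-J(x)^T\lambda$ with $\lambda\in\Delta$ supported in $I$. At each point of the compact set $P$, the kernel of $J^T$ is spanned by a vector of $\Delta$. So $J^T$ is injective on $\one^\perp$, uniformly on $P$, and
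\begin{equation}\label{eq:mult}
\|\lambda-\lambda^*\|\le C\|J(z)^T\lambda\|\le C(\|v\|+\|\xi\|).
\end{equation}

\emph{Case 1: $I$ is a proper subset.} Some component of $\lambda$ vanishes, so $\|\lambda-\lambda^*\|\ge\tau$. For small $\kappa$, \eqref{eq:xi} and \eqref{eq:mult} give $\|v\|\ge c\tau$. Let $\alpha$ be the largest stepsize $\alpha_0\delta^h\le\min\{1/L,\,\rho/(4G\|v\|)\}$. Then $\alpha\ge c\min\{1,\rho/\|v\|\}$. Since $\rho\le\tau\le1$ and $\|v\|\le G$, we get $\alpha\ge c\rho$ and $\alpha\|v\|^2\ge c\tau\rho$. By \eqref{eq:descent},
$$\Phi_y(x+\alpha v)\le\max\{\rho-c\tau\rho,\ 3\rho/4\}.$$

\emph{Case 2: $I=\{1,\ldots,m\}$.} By the trapezoidal rule, $F(x)-F(z)=\frac12(J(x)+J(z))\xi+O(\|\xi\|^3)$. Every component of the left-hand side exceeds $\rho/2$. Using $J(z)^T\lambda^*=0$ and \eqref{eq:mult}, we get
\begin{align*}
\rho\le(\lambda+\lambda^*)^T(F(x)-F(z))&=-v^T\xi+\tfrac12(\lambda^*-\lambda)^T(J(x)-J(z))\xi+O(\|\xi\|^3)\\
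&\le C\|v\|\|\xi\|+C\|\xi\|^3\ \le\ C\|v\|\sqrt{\rho/\tau}+C\sqrt\kappa\,\rho .
\end{align*}
For small $\kappa$ this gives $\|v\|^2\ge c\tau\rho$. The largest stepsize $\alpha=\alpha_0\delta^h\le1/L$ satisfies $\alpha\ge c$, and \eqref{eq:descent} gives $\Phi_y(x+\alpha v)\le\rho-c\tau\rho$.

In both cases the claim holds once $\kappa$ is small enough.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let the problem be transversal. For every run of Algorithm \ref{alg} and every connected component $P'$ of $P$, exactly one of the following holds:
\begin{enumerate}
\item[(a)] $P'$ is recovered: $\displaystyle\max_{x\in P'}\dist(x,X^k)=O(k^{-1/3})$;
\item[(b)] $F(z)\notin D^\infty$ for every regular point $z\in P'$.
\end{enumerate}
Case (a) occurs as soon as $\varphi_k(F(z))+\bar\eta_k\le\kappa\tau^3$ for one iteration $k$ and one $\tau$-regular point $z\in P'$.
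\end{theorem}
\begin{proof}
\emph{Step 1: a gap.} Let $z$ be $\tau$-regular and $\rho=\varphi_\infty(F(z))$. Then $\rho\ge\varphi_*(F(z))=0$. We claim that
\begin{equation}\label{eq:gap}
\rho=0\qquad\text{or}\qquad\rho>\kappa\tau^3 .
\end{equation}
By Theorem \ref{th:chambers}, the point $F(z)+\rho\one$ has a witness $(x,\lambda)$, and then $\Phi_{F(z)}(x)=\rho$. Suppose that $0<\rho\le\kappa\tau^3$. The set $I$ of Lemma \ref{lem:contract} contains the support of $\lambda$, so $v^I(x)=0$. This contradicts the strict decrease in that lemma.

\emph{Step 2: propagation.} The set of regular points at which $\varphi_\infty\circ F$ vanishes is closed in $P_{\rm reg}$. It is also open, by \eqref{eq:gap}, Lemma \ref{lem:flow}(ii) and continuity. By Proposition \ref{prop:structure}, either (b) holds or $\varphi_\infty\circ F=0$ on all of $P'$. Under the final condition of the theorem, \eqref{eq:limit} and \eqref{eq:gap} force the second alternative. Clearly (a) excludes (b). It remains to derive (a) from the second alternative, under which $\varphi_k\circ F\to0$ uniformly on $P'$.

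\emph{Step 3: the rate.} Finitely many neighborhoods $U$ from Lemma \ref{lem:flow}(i) cover $P'$, so it is enough to treat one of them. For $x\in U\cap P'$ and $k\ge k_1$, let
$$t_k=T(k_1/k)^{1/3},\qquad z_k=\psi_{t_k}(x),\qquad\tau_k=c_0t_k,\qquad\rho_k=\kappa\tau_k^3 .$$
The point $z_k$ lies in $P'$ and is $\tau_k$-regular. We claim that, if $k_1$ is large enough, independently of $x$,
\begin{equation}\label{eq:ind}
\varphi_k(F(z_k))\le\rho_k\qquad\forall\,k\ge k_1 .
\end{equation}
For $k=k_1$ this follows from uniform convergence, since $\rho_{k_1}=\kappa c_0^3T^3$ does not depend on $k_1$.

Assume \eqref{eq:ind} for some $k$. Step \ref{step:z} of the algorithm produces a point $x'\in Y^k$ with $\Phi_{F(z_k)}(x')\le\rho_k$. If this value exceeds $\rho_k/2$, we apply Lemma \ref{lem:contract} to $x'$. The resulting stepsize is in $A_k$, because $\kappa\rho_k/2\ge(k+1)^{-2}$ for large $k_1$. In either case $Y^k$ contains a point with $\Phi_{F(z_k)}\le(1-\kappa\tau_k)\rho_k$. By \eqref{eq:mono} and $t_k-t_{k+1}\le t_k/k$,
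$$\varphi_{k+1}(F(z_{k+1}))\le\rho_k-\kappa\tau_k\rho_k+\eta_k+Ct_k/k .$$
Since $\rho_{k+1}\ge\rho_k-\rho_k/k$, the induction closes if $\kappa\tau_k\rho_k\ge\eta_k+(Ct_k+\rho_k)/k$. The left-hand side of this condition equals $ck_1^{4/3}k^{-4/3}$. As $\rho_k\le\tau_k$, its right-hand side is at most $Ck_1^{1/3}k^{-4/3}$. Neither constant depends on $k_1$, so \eqref{eq:ind} holds for large $k_1$.

Finally, \eqref{eq:ind} and \eqref{eq:growth} give a point of $X^k$ within distance $\tau_k$ of $z_k$. Since $\|z_k-x\|\le Ct_k$, we obtain $\dist(x,X^k)\le Ct_k$, uniformly in $x$.
\end{proof}

The constant in (a) depends on the problem and on the run, but the exponent does not. For comparison, gradient descent with a small fixed step on $w\mapsto w^{2l}$, $l\ge2$, approaches the minimizer only as $k^{-1/(2l-2)}$. The list avoids this dependence on the order of degeneracy by approaching degenerate optima through regular ones.

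\subsection{Recovering the entire Pareto set}
Part (i) below is a nonconvex form of the independence from the starting set sought in \cite{LM}. Part (ii) concerns the simplest memetic use of the method, a direction suggested in \cite{LM}; see also \cite{LMS}.

\begin{corollary}\label{cor:global}
Let the problem be transversal, and assume one of the following.
\begin{enumerate}
\item[(i)] $P$ is connected, and some objective has a single stationary point, at which its Hessian is positive definite. The latter holds, for example, if one objective is strongly convex.
\item[(ii)] Each $Z^k$ contains a point drawn independently from a fixed distribution with full support.
\end{enumerate}
Then, for every $X^0$, and almost surely in case (ii), $X^k$ converges to $P$ in Hausdorff distance and
$$\max_{x\in P}\dist(x,X^k)=O(k^{-1/3}).$$
With grid thinning and $|Z^k|$ bounded, every point of $P$ is within distance $\varepsilon$ of the list after $O(\varepsilon^{-(4m-1)}\log(1/\varepsilon))$ evaluations of $F$ and $J$.
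\end{corollary}
\begin{proof}
We first show that every component is recovered.

(i) Let the objective be $f_m$, and let $\bar x$ be its stationary point. It is the unique minimizer of $f_m$, so $\bar x\in P$. Take $y=(R,\ldots,R,0)^T$. By Theorem \ref{th:chambers}, $y+\varphi_\infty(y)\one$ has a witness $(x,\lambda)$. Since $\varphi_\infty(y)\ge f_m(\bar x)$ and $F(K)$ is bounded, a large $R$ forces $\lambda=(0,\ldots,0,1)^T$. Then $x=\bar x$ and $\varphi_\infty(y)=f_m(\bar x)$. So $\min_{X^k}f_m\to f_m(\bar x)$, which gives $\dist(\bar x,X^k)\to0$ and $\varphi_\infty(F(\bar x))=0$.

Now let regular points $z$ tend to $\bar x$. The points $y'=F(z)+\varphi_\infty(F(z))\one$ tend to $F(\bar x)$ and have witnesses $(x,\lambda)$. From $f_m(x)\le y'_m$ we get $x\to\bar x$. Then $\lambda\to(0,\ldots,0,1)^T$, by uniqueness of the multiplier at $\bar x$. So $\lambda^TF$ is eventually convex on a fixed ball containing $x$ and $z$, and its gradient vanishes at $x$. Hence
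$$\lambda^TF(z)\ge\lambda^TF(x)=\lambda^Ty'=\lambda^TF(z)+\varphi_\infty(F(z)).$$
Thus $F(z)\in D^\infty$, which excludes case (b) of Theorem \ref{th:main}.

(ii) Fix a $\tau$-regular point $z$ in a component. Almost surely, infinitely many samples fall in the open set $\{\Phi_{F(z)}<\kappa\tau^3/2\}$. For a late one, \eqref{eq:mono} gives $\varphi_{k+1}(F(z))+\bar\eta_{k+1}\le\kappa\tau^3$, so the component is recovered.

There are finitely many components, so the rate follows. Every minimizer of $\Phi_y$ lies in $P$, hence $D^\infty=D^*$ and all limit points of the run lie in $P$. This gives Hausdorff convergence.

With grid thinning, $|X^k|=O(k^{4(m-1)/3})$ because $F(K)$ is bounded. Each point costs $O(\log k)$ evaluations, since Armijo stepsizes are bounded below on $K$. The first $k$ iterations thus cost $O(k^{(4m-1)/3}\log k)$ evaluations, and we take $k=O(\varepsilon^{-3})$.
\end{proof}

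\begin{remark}[The original \texttt{IFSD}]\label{rem:ifsd}
The qualitative conclusions hold for \texttt{IFSD} itself, if its processing order is chosen suitably and the first trial step of its exploration searches may vary. Let $(y^k,h_k)$ take each value in $\mathbb{Q}^m\times\mathbb{N}$ infinitely often. At iteration $k$, start those searches from $\alpha=\alpha_0\delta^{h_k}$. Process first a minimizer of $\Phi_{y^k}$ on $X^k$ and, for it, take first the admissible subset $I$ that minimizes $\Phi_{y^k}(z+\alpha v^I(z))$.

Neither is skipped, and the first trial point is either inserted or already weakly dominated. Lemma \ref{lem:speed} therefore holds, with $\eta_k=0$, for this $\alpha$ and all $y\in y^k+\R\one$. The proof of Theorem \ref{th:chambers} gives $y+\varphi_\infty(y)\one\in\Sigma$ for rational $y$, and by continuity for all $y$. Theorem \ref{th:analytic}(i),(iii) follow as before. So do Theorem \ref{th:main} and Corollary \ref{cor:global}(i), with $o(1)$ in place of $O(k^{-1/3})$ and without the evaluation count: Step 3 is replaced by \eqref{eq:growth} and the density of regular points.
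\end{remark}

\section{Examples}\label{sec:ex}
\paragraph{Many spurious solutions.} Let $f_1=\|x\|^2$ and
$$f_2=(x_1-1)^2+\sum_{i=2}^n\big(x_i^2+10-10\cos2\pi x_i\big).$$
The function $f_2$ has at least $3^{n-1}$ local minimizers, and single-point steepest descent stops at each of them. The Pareto set is the segment $\{(s,0,\ldots,0)\mid0\le s\le1\}$, and its points have no rivals. With $w=(x_2,\ldots,x_n)$, take $u=f_1$ for $s>0$ and $u=f_2$ for $s<1$. In both charts $H\succ0$, and $\mu$ equals $(1-s)/s$ and $s/(1-s)$, respectively. The problem is thus transversal, with $e$ pointing into the segment at its ends. By Corollary \ref{cor:global}(i), the whole segment is recovered from every start, even if $\alpha_0$ is arbitrarily small.

\paragraph{Transversality cannot be dropped.} Let $f_1=x_1^2+x_2^2$ and $f_2=(x_1-1)^2+(x_2^2-1)^2$. Both objectives are convex functions of $(x_1,x_2^2)$. Minimizing weighted sums gives
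$$P=\big\{(s,0)\mid0\le s\le\tfrac13\big\}\cup\Big\{\Big(s,\pm\sqrt{(3s-1)/(2s)}\Big)\ \Big|\ \tfrac13\le s\le1\Big\}.$$
This set is connected and $f_1$ is strongly convex. Yet a run with $X^0=\{0\}$ and $Z^k=\emptyset$ never leaves the line $x_2=0$, so the conclusion of Corollary \ref{cor:global}(i) fails. Theorem \ref{th:analytic} still applies.

\section{Conclusions}\label{sec:end}
Partial descent steps and a dominance filter are enough to propagate global optimality along a connected component of a generic nonconvex Pareto set. A global search only has to supply one sufficiently good point per component. For analytic problems, finitely many starting points give the exact front without any genericity assumption.

Several questions remain open. We do not know whether the all-or-nothing law is generic when $n<2m-3$, where multipliers need not be unique. The exponents $1/3$ and $4m-1$ are not claimed to be optimal. Our rates concern Algorithm \ref{alg}, while for \texttt{IFSD} we only have Remark \ref{rem:ifsd}. Finally, the practical cost of trying several stepsizes has not been tested numerically.

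\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{BDK} E. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979.
\bibitem{CLLS} G. Cocchi, G. Liuzzi, S. Lucidi, M. Sciandrone. On the convergence of steepest descent methods for multiobjective optimization. \emph{Comput. Optim. Appl.} 77, 2020.
\bibitem{CDLL} A. Cristofari, M. De Santis, S. Lucidi, G. Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929.
\bibitem{CDGR} A. L. Cust\'odio, Y. Diouane, R. Garmanjani, E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. arXiv:1909.08099.
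\bibitem{DSH} M. Dellnitz, O. Sch\"utze, T. Hestermeyer. Covering Pareto sets by multilevel subdivision techniques. \emph{J. Optim. Theory Appl.} 124, 2005.
\bibitem{DM} V. F. Dem'yanov, V. N. Malozemov. \emph{Introduction to Minimax}. Wiley, 1974.
\bibitem{vdDM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{FS} J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.} 51, 2000.
\bibitem{GG} M. Golubitsky, V. Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.
\bibitem{Hil} C. Hillermeier. \emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}. Birkh\"auser, 2001.
\bibitem{LM} M. Lapucci, P. Mansueto. Improved front steepest descent for multi-objective optimization. \emph{Oper. Res. Lett.} 51, 2023. arXiv:2301.03310.
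\bibitem{LMP} M. Lapucci, P. Mansueto, D. Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450.
\bibitem{LMS} M. Lapucci, P. Mansueto, F. Schoen. A memetic procedure for global multi-objective optimization. arXiv:2201.11444.
\bibitem{LTDZ} M. Laumanns, L. Thiele, K. Deb, E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. \emph{Evol. Comput.} 10, 2002.
\bibitem{LAC} K. Liu, P.-A. Absil, J. Chen. MPFA: A Pareto front approximation method for Riemannian bi-objective optimization. arXiv:2609.09857.
\bibitem{LP} A. Lovison, F. Pecci. Hierarchical stratification of Pareto sets. arXiv:1407.1755.
\bibitem{MKLK} A. Manoj, M. E. Kavousanakis, S. Liu, I. G. Kevrekidis. Singularities in multi-objective optimization and their crossing during continuation. arXiv:2607.02803.
\bibitem{Mat} V. I. Matov. The topological classification of germs of the maximum and minimax functions of a family of functions in general position. \emph{Russian Math. Surveys} 37(4), 1982.
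\bibitem{PS} A. Pascoletti, P. Serafini. Scalarizing vector optimization problems. \emph{J. Optim. Theory Appl.} 42, 1984.
\end{thebibliography}
\end{document}
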